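# Randomizing Sparse Networks: a Computational Barrier to Preserving the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The owner of a network with confidential links may publish a randomized graph in its place, and would like the two graphs to have nearly the same eigenvalues. We study how well this can be done under differential privacy for graphs of bounded degree. The error is the mean absolute change of the $n$ eigenvalues of the adjacency matrix or of the Laplacian. With unlimited computation, error $O(n^{-1/2})$ is attainable. We show that efficient strategies cannot come close. Suppose that one-way functions exist and that the exponential time hypothesis holds, both against circuits. Then for any constants $\varepsilon,\gamma,c>0$, no $(\varepsilon,n^{-1-\gamma})$-private strategy of polynomial circuit size that outputs a simple graph attains error $n^{-c}$ on all connected graphs of maximum degree 3. If the one-way functions are subexponentially secure, even error $(\log n)^{-C}$ is out of reach for some constant $C$. This is tight up to the value of $C$, since circuits of polynomial size attain $O(1/\log n)$. The main tool is an unconditional result: the approximate eigenvalue distribution of a sparse graph can enforce all three-way statistics of a table whose bits are stored in edge switches.

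## 1 Introduction

The links of a social network are often more sensitive than its overall structure. A data owner may therefore release a randomized graph that hides individual links and remains useful for analysis. Ying and Wu [20] proposed to judge such a graph by its spectrum. Their strategies use two kinds of moves.

- *Add/Del* inserts one edge and removes another.
- *Switch* replaces two edges $ab,cd$ by two new edges $ad,cb$, so that no degree changes.

They choose the moves so that two eigenvalues stay near their original values. They suggest that controlling more eigenvalues should retain more structure, and they leave open how to control the others and how much privacy survives. We consider the full form of their question. *Can a graph be randomized efficiently so that its links are protected and its whole spectrum is preserved?*

Differential privacy [4] gives a precise meaning to link protection, and several neighboring tasks are now understood. Eigenvalues can be published as noisy numbers [11, 19], but this does not produce a graph. Weighted graphs whose Laplacian is close to the original in operator norm can be released in polynomial time [7, 16]. For bounded degree, however, those error bounds do not tend to zero. For cut values, exponential-time mechanisms were long more accurate than efficient ones, and that gap has recently been closed [6, 15].

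We show that, under standard assumptions, the corresponding gap for the spectrum cannot be closed.

### 1.1 Contribution

All statements hold for the adjacency spectrum and, separately, for the Laplacian spectrum. The privacy parameter $\varepsilon$ and the degree bound are constants.

- We store a table of $m$-bit records in a graph of maximum degree 3, using three switches per bit. From *any* simple graph with the same eigenvalue distribution up to $1/\mathrm{poly}(m)$, one can efficiently extract a table with nearly the same three-way statistics (Result 1).
- We give a simple private strategy with error $O(n^{-1/2})$ that uses exhaustive search. A variant has circuits of polynomial size and error $O(1/\log n)$. Both can keep every degree when the degrees are public (Result 2).
- Our main result is a conditional lower bound for all efficient $(\varepsilon,n^{-1-\gamma})$-private strategies that output a simple graph, whatever moves they use (Result 3). Under one-way functions and the non-uniform exponential time hypothesis, their worst-case error does not decay polynomially. With subexponentially secure one-way functions, it does not decay faster than a fixed power of $1/\log n$.

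We are not aware of an earlier computational separation of this kind for edge-private synthetic graphs.

### 1.2 Organization

Section 2 fixes the measures of utility and privacy and states the assumptions. Section 3 shows how to store records in the spectrum. Section 4 presents the private strategies, and Section 5 proves the lower bound. Section 6 concludes. The proof of Result 1 is in the Appendix.

## 2 Utility and Privacy Measures

### 2.1 Notation

Input and output graphs are simple and have $n$ vertices. We write $A$, $D$ and $L=D-A$ for the adjacency, degree and Laplacian matrices. Fix one of $A$ and $L$, and let $\lambda_1(G)\ge\dots\ge\lambda_n(G)$ be its eigenvalues. The *spectral error* is

$$d(G,H)=\frac1n\sum_{i=1}^n|\lambda_i(G)-\lambda_i(H)|.$$

This is the earth mover's distance between the two eigenvalue distributions, the metric used in [3]. Equivalently, $n\,d(G,H)$ is the integral of the absolute difference of the two eigenvalue counting functions. We write $x_+=\max(x,0)$.

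**THEOREM 1** (see [2]). *Let $B,B'$ be real symmetric matrices of the same order.*

1. *The sum $\sum_i|\lambda_i(B)-\lambda_i(B')|$ is at most the trace norm of $B-B'$.*
2. *The counting functions of $B$ and $B'$ differ by at most $\operatorname{rank}(B-B')$. The eigenvalues of a principal submatrix interlace those of $B$.*
3. *For orthonormal vectors $u_j$, we have $\sum_j u_j^TBu_j\le\sum_i\lambda_i(B)_+$.*

### 2.2 Edge vs. Switch Privacy

A randomized strategy $\mathcal A$ is $(\varepsilon,\delta)$-*edge private* if

$$P(\mathcal A(G)\in\mathcal E)\le e^\varepsilon P(\mathcal A(G')\in\mathcal E)+\delta$$

for every event $\mathcal E$ and all inputs $G,G'$ that differ in one edge. It is $(\varepsilon,\delta)$-*switch private* if this holds for inputs that differ by one switch. The second notion treats the degrees as public.

A switch consists of two deletions followed by two insertions. Hence $(\varepsilon,\delta)$-edge privacy implies $(4\varepsilon,4e^{3\varepsilon}\delta)$-switch privacy. We prove the lower bound for switch privacy, so it covers both notions.

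A strategy *attains error* $\eta(n)$ on a class of graphs if, for all large $n$ and every $n$-vertex $G$ in the class, $d(G,\mathcal A(G))\le\eta(n)$ with probability at least $1/2$. It is *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms.

### 2.3 Assumptions

- **(ETH)** The 3-colorability of graphs with $v$ vertices cannot be decided by circuits of size $2^{o(v)}$. This follows from the non-uniform exponential time hypothesis by the reductions of [12].
- **(OWF)** Some one-way function is secure against circuits of polynomial size.
- **(SOWF)** For some $\sigma>0$, some polynomial-time function on $\kappa$-bit inputs cannot be inverted with probability $2^{-\kappa^\sigma}$ by circuits of size $2^{\kappa^\sigma}$, for all large $\kappa$.

**THEOREM 2** (Rompel [17]). *Under (OWF) there is a polynomial-time signature scheme for $\kappa$-bit messages with the following property. For large $\kappa$, a circuit of polynomial size that has the verification key and a signing oracle produces a valid signature on an unqueried message with probability at most $1/4$.*

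The reduction has polynomial overhead. Under (SOWF), the scheme is therefore secure against circuits of size $2^{\kappa^\sigma}$ for some, possibly smaller, $\sigma\in(0,1]$.

## 3 Spectral Analysis of Edge Switches

### 3.1 Storing Records in a Graph

Let $s^{(1)},\dots,s^{(N)}\in\{\pm1\}^m$ be records, with $m\ge2$. Extend each by the constant coordinates $s_0=1$ and $s_{m+1}=-1$.

*The base graph.* Put $h=\lceil\log_2(m+3)\rceil$. A *stage* consists of two complete binary trees with $2^{h-1}$ leaves each, together with $2^h$ *middle edges*. Middle edge $j$, for $0\le j<2^h$, joins leaf $\lfloor j/2\rfloor$ of the first tree to leaf $\lceil j/2\rceil \bmod 2^{h-1}$ of the second.

Arrange three stages cyclically, and join the second root of each to the first root of the next. The resulting graph $X$ is simple, cubic and bipartite, and has $O(m)$ vertices. A choice of middle edges $j,k,l$ in the three stages determines a cycle $C_{jkl}$ of length $K=6h$.

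*The lengths.* Let $\rho=3000K$. We give the edges of $X$ offsets $o_e\in\rho\mathbb Z$, with $0\le o_e\le m^{O(1)}$, such that:

- **(S1)** distinct multisets of edges of the same size, at most 6, have distinct offset sums;
- **(S2)** closed walks of $K$ steps with distinct edge multisets have distinct offset sums.

These conditions ask that $m^{O(1)}$ nonzero linear forms do not vanish. We choose the offsets one at a time. Each form forbids at most one value of its last variable, so a valid choice is found in polynomial time.

Let $q=m^{C_0}$, where the integer $C_0$ is a sufficiently large absolute constant, and set

$$P=q^3,\qquad \ell_e=P+o_e\in[P,P+q].$$

*The graph $G$.* Replace each edge $e$ of $X$ by a path with $\ell_e$ edges. Take $2N$ copies of the result, called *sheets*, indexed by $(i,\alpha)\in[N]\times\{\pm1\}$.

In each stage and for each $0\le j\le m+1$, rewire the first edge on the path of middle edge $j$, so that it leads from sheet $(i,\alpha)$ to sheet $(i,\alpha s^{(i)}_j)$. Rewire middle edge $m+2$ of the first stage in the same way, using a fixed cyclic permutation of all $2N$ sheets.

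The resulting graph $G=G(s^{(1)},\dots,s^{(N)})$ is connected. Its degrees are 2 and 3 and do not depend on the records. **Changing one bit of one record amounts to three switches**, and the graph stays connected during these switches.

### 3.2 What the Spectrum Enforces

**RESULT 1.** *There are an absolute constant $C_1$ and a deterministic polynomial-time decoder with the following property. Let $N\ge m^{C_1}$. Then $G=G(s^{(1)},\dots,s^{(N)})$ has $n$ vertices, where $N\le n\le Nm^{C_1}$. Let $H$ be any simple graph on $n$ vertices with*

$$d(G,H)\le m^{-C_1}.$$

*Given only $H$ and $m$, the decoder outputs a nonempty list of strings in $\{\pm1\}^m$. Every monomial of degree at most 3 has the same mean on this list as on the records, up to $m^{-5}$.*

The proof, given in the Appendix, rests on a trace formula that expresses the characteristic polynomial through closed walks. Such formulas are due to Bass [1] and, for metric graphs, to Kottos and Smilansky [14]. Gutkin and Smilansky [10] used rationally independent edge lengths to recover a metric graph from its exact spectrum, and (S1) and (S2) follow their idea.

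Our setting has two further difficulties. The graph $H$ is arbitrary, and its spectrum is known only on average and to polynomial precision. We first use a gap in the spectrum of $G$ to show that $H$ consists mostly of paths of nearly equal length. In that situation the trace formula can be inverted with only a polynomial loss.

## 4 Spectrum Preserving Randomization

### 4.1 Algorithm

The following strategy combines the noise addition of [4] with a search through a catalogue of graphs.

**ALGORITHM 4.1.** Input: a graph $G$, a privacy level $\varepsilon$, and a catalogue of $n$-vertex graphs.

1. Compute the eigenvalues of $G$ to within $1/n$, as multiples of $1/n$.
2. Split $\{1,\dots,n\}$ into $\lceil\sqrt n\rceil$ intervals of nearly equal size, and sum the eigenvalues over each interval.
3. Add independent noise $x\in\frac1n\mathbb Z$ to each sum, with probability proportional to $e^{-\varepsilon|x|/10}$.
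4. Let $\hat\lambda_i$ be the noisy mean over the interval containing $i$.
5. Output the catalogue graph whose spectrum, computed as in Row 1, is closest to $\hat\lambda$ in $\ell_1$.

### 4.2 Utility vs. Running Time

**RESULT 2.** *Fix $\varepsilon>0$ and $\Delta$, and consider graphs of maximum degree at most $\Delta$.*

1. *There is an $(\varepsilon,0)$-edge private strategy that attains error $O(n^{-1/2})$.*
2. *There is an $(\varepsilon,2^{-n})$-edge private strategy with non-uniform circuits of polynomial size that attains error $O(1/\log n)$.*

*With switch privacy in place of edge privacy, both strategies can keep the degree of every vertex.*

PROOF. One edge changes $A$ or $L$ by a matrix of trace norm 2, and one switch by a matrix of trace norm at most 8. By Theorem 1, the sums in Row 2 change by at most 10 in $\ell_1$, rounding included. So $\hat\lambda$ is private in both senses. The output is edge private if the catalogue is fixed, and switch private if the catalogue depends only on the degrees.

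The eigenvalues are sorted and lie in an interval of length $2\Delta$. Averaging them therefore costs $O(\Delta\sqrt n)$ in $\ell_1$, and the noise costs $O(\sqrt n/\varepsilon)$ in expectation. If the catalogue contains a graph within distance $\eta$ of $G$, the expected error is at most $\eta+O(n^{-1/2})$. For Part 1, use all graphs of maximum degree at most $\Delta$, or all graphs with the degrees of $G$, and apply Markov's inequality.

For Part 2, let $k=\lceil\log_2n\rceil$ and cut the range of the eigenvalues into $k$ equal cells. The *pattern* of a graph lists the cells that contain its eigenvalues at $k+1$ evenly spaced indices, including $1$ and $n$. Patterns are monotone, so there are at most $4^k$ of them. Graphs with the same pattern are at distance $O(\Delta/k)$.

Store one graph for each pair of a pattern and a degree histogram that occurs. This catalogue has polynomial size. To keep the degrees, use only the entries with the histogram of $G$, relabeled by a fixed rule. Finally, a circuit can sample the noise within total variation distance $2^{-2n}$. ∎

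Rows 1 to 4 are efficient, so the eigenvalues themselves can be published with error $O(n^{-1/2})$. Only the production of a graph is expensive. If P = NP, Row 5 could also be done in polynomial time for the full catalogue. A lower bound must therefore rest on some complexity assumption.

## 5 Privacy Analysis of Efficient Randomization

### 5.1 Records vs. Links

Dwork et al. [5] and Ullman and Vadhan [18] showed that private synthetic *tables* are hard to generate. In their arguments every row carries a signature. An accurate synthetic table must contain a validly signed row, and an efficient algorithm can obtain one only by copying it.

We use this idea, but it does not suffice for links. A signed record occupies many edges and is highly redundant, so copying it need not violate edge privacy. In our encoding, edge privacy protects single attributes of a record, as in the model of [9].

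We therefore sign an *instance* of a hard problem, and attach a solution that occupies only $o(\log n)$ switches. Signatures force the strategy to output a solution to one of the given instances. Privacy then forces it to do so, with noticeable probability, even when that solution has been erased from its input.

### 5.2 The Lower Bound

**RESULT 3.** *Assume (ETH), and fix $\varepsilon,\gamma>0$. Let $\mathcal A$ be an efficient strategy that is $(\varepsilon,n^{-1-\gamma})$-switch private on connected graphs of maximum degree 3 and outputs a simple graph on $n$ vertices. For either the adjacency or the Laplacian spectrum:*

1. *Under (OWF), $\mathcal A$ does not attain error $n^{-c}$ on this class for any $c>0$.*
2. *Under (SOWF), $\mathcal A$ does not attain error $(\log n)^{-C}$ on this class, where $C$ depends only on the one-way function.*

PROOF. Suppose that $\mathcal A$ attains the stated error. For every large $v$, we construct a circuit of size $2^{o(v)}$ that decides 3-colorability of $v$-vertex graphs.

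*Records.* Take the scheme of Theorem 2 with a security parameter $\kappa\ge v^2$, and fix a verification key. Split the $v$ vertices into $w=O(v/\log v)$ groups of size at most $\lceil\log_2v\rceil$. A record consists of:

- the adjacency bits $a_{xy}$ of a graph $\Gamma$ on these vertices;
- a signature, and the values of all gates of the circuit that verifies it on the message $\Gamma$;
- an indicator $b_{g,\chi}$ for each group $g$ and each assignment $\chi$ of three colors to $g$.

Its length is $m\le\kappa^{C_2}$, where $C_2$ depends only on the scheme. A record is *valid* if the gate values are correct and accepting, each group has exactly one indicator equal to 1, and the indicated coloring is proper for $\Gamma$.

Let $Q$ be the sum of the following terms:

- the indicator that a gate is wrong, for each gate (of fan-in at most 2), and the indicator that the circuit rejects;
- $(\sum_\chi b_{g,\chi}-1)^2$, for each group $g$;
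- $a_{xy}b_{g,\chi}b_{g',\chi'}$, whenever distinct vertices $x\in g$ and $y\in g'$ have $\chi(x)=\chi'(y)$.

The polynomial $Q$ has degree 3, takes nonnegative integer values, and vanishes exactly on valid records. Written in $\pm1$ variables, its coefficients have absolute sum $O(m^3)$.

Suppose that all records stored in $G$ are valid and that $H$ satisfies the hypothesis of Result 1. Then the mean of $Q$ over the decoded list is $O(m^{-2})<1$. Hence **the decoded list contains a valid record.**

*Parameters.* Put $N=\lceil 2^{v/\sqrt{\log v}}\rceil$.

For Part 1, take $\kappa=\lceil N^{c'}\rceil$, with $c'>0$ so small that $m^{C_1}\le N^{\min(c,1)}$.

For Part 2, take $\kappa=\lceil v^{2/\sigma}\rceil$. Then $m^{C_1}$ is polynomial in $v$. It is therefore at most $(\log N)^C\le N$, for a constant $C$ that depends only on the scheme.

In both cases $N\le n\le N^2$, and the error of $\mathcal A$ is at most $m^{-C_1}$. Moreover,

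$$w=o(\log n),\qquad \log n=o(v),\tag{5.1}$$

and the signatures are secure against circuits of size $n^{O(1)}$.

*The strategy solves one of its instances.* Let $\mathcal S$ be any nonempty set of 3-colorable graphs on the $v$ vertices, and fix a proper coloring of each. Generate keys, and draw $\Gamma_1,\dots,\Gamma_N$ independently and uniformly from $\mathcal S$. Sign them, form the $N$ valid records, build $G$, and decode $\mathcal A(G)$.

With probability at least $1/2$, the decoded list contains a valid record. The probability that it contains a valid record whose graph is none of the $\Gamma_i$ is at most $1/4$. Otherwise we could hardwire suitable $\Gamma_1,\dots,\Gamma_N$ and their colorings, and obtain a forger of size $n^{O(1)}$.

So for some index $i$, the event

$$\mathcal E_i:\quad\text{some decoded string indicates a proper coloring of }\Gamma_i$$

has probability at least $1/(4N)$.

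*Erasing the solution.* In record $i$, replace the coloring by the one that gives every vertex the first color. Call the resulting graph $G'$. At most $2w$ bits change, so $G'$ is obtained from $G$ by at most $6w$ switches.

Condition on the keys, instances and signatures, apply the privacy inequality along these switches, and average. By (5.1), the probability of $\mathcal E_i$ when $\mathcal A$ runs on $G'$ is at least

$$\frac{e^{-6w\varepsilon}}{4N}-6w\,n^{-1-\gamma}\ \ge\ n^{-1-o(1)}-n^{-1-\gamma+o(1)}\ \ge\ n^{-2}.$$

The graph $G'$ can be built without knowing a coloring of $\Gamma_i$. By averaging, fix the keys, the other records and all random bits so that this probability, now over $\Gamma_i$ alone, remains at least $n^{-2}$.

We obtain a deterministic circuit of size $n^{O(1)}$. On input $\Gamma$, it signs $\Gamma$, builds $G'$, runs $\mathcal A$, decodes, and accepts if it finds a proper coloring of $\Gamma$. It accepts only 3-colorable graphs, and it accepts at least a fraction $n^{-2}$ of $\mathcal S$.

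*Covering all instances.* We finish with a greedy covering argument, as in Ko's work on selective sets [13]. Start with the set of all 3-colorable graphs. Construct a circuit as above, remove the graphs that it accepts, and repeat. There are fewer than $2^{v^2}$ graphs, so $n^2v^2$ rounds suffice. The OR of these circuits decides 3-colorability and has size $n^{O(1)}=2^{o(v)}$. This contradicts (ETH). ∎

## 6 Conclusion and Future Work

For graphs of bounded degree, link privacy is compatible with preserving the whole spectrum up to mean error $O(n^{-1/2})$. Under (ETH) and (OWF), no efficient strategy attains any polynomial rate. Under (ETH) and (SOWF), circuits of polynomial size attain $O(1/\log n)$ but not $(\log n)^{-C}$. The approach of [20] therefore cannot be extended to the whole spectrum in a way that is efficient, private and polynomially accurate on every graph.

The lower bound concerns the worst case. It does not rule out good strategies for a few eigenvalues or for special families of networks. Our hard graphs consist of long paths, and it would be useful to know whether the barrier persists for expanders. We also leave open the exact power of $\log n$, the best rate of uniform algorithms, and the case of weighted outputs.

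## References

[1] H. Bass. The Ihara–Selberg zeta function of a tree lattice. *Int. J. Math.*, 3, 1992.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. In *KDD*, 2018.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. In *STOC*, 2009.

[6] M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

[7] C. Fan, J. Liu, P. Peng, H. Xu, and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

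[8] M. Fiedler. Algebraic connectivity of graphs. *Czech. Math. J.*, 23, 1973.

[9] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. In *ITCS*, 2023.

[10] B. Gutkin and U. Smilansky. Can one hear the shape of a graph? *J. Phys. A*, 34, 2001.

[11] C. Hawkins, B. Chen, K. Yazdani, and M. Hale. Node and edge differential privacy for graph Laplacian spectra: mechanisms and scaling laws. arXiv:2211.15366, 2022.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[13] K.-I. Ko. On self-reducibility and weak P-selectivity. *J. Comput. Syst. Sci.*, 26, 1983.

[14] T. Kottos and U. Smilansky. Periodic orbit theory and spectral statistics for quantum graphs. *Ann. Phys.*, 274, 1999.

[15] C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

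[16] J. Liu, J. Upadhyay, and Z. Zou. Optimal bounds on private graph approximation. arXiv:2309.17330, 2023.

[17] J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.

[18] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[19] Y. Wang, X. Wu, and L. Wu. Differential privacy preserving spectral graph analysis. In *PAKDD*, 2013.

[20] X. Ying and X. Wu. Randomizing social networks: a spectrum preserving approach. In *SDM*, 2008.

## A Proof of Result 1

A *junction* is a vertex of degree 3. A *chain* is a path, possibly closed, whose inner vertices have degree 2 and whose ends do not. A *ring* is a component that is a cycle. The chains and rings of a graph partition its edges. The length of a chain or ring is its number of edges.

Let $\tau=2N|V(X)|$ be the number of junctions of $G$. Then $G$ has $3\tau/2$ chains and $n=\Theta(\tau P)$ vertices. Set $C_1=21C_0$ and $\eta=m^{-C_1}=P^{-7}$. The stated bounds on $n$ follow, and

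$$\eta n=O(\tau P^{-6}).$$

Assume $d(G,H)\le\eta$. All implied constants and exponents below are absolute and do not depend on $C_0$.

### A.1 The Degrees

We first pass to a subgraph $H_1$ of bounded degree.

For the adjacency matrix, greedily choose a maximal family of vertex-disjoint stars with 16 leaves. Each star supports a unit vector with Rayleigh quotient at least 4. By Theorem 1(3), there are at most $\sum_i(\lambda_i(H)-3)_+\le\eta n$ stars. Delete all edges that touch their vertices.

For the Laplacian, Theorem 1(3) applied to coordinate vectors gives

$$\sum_x(d_x-6)_+\le\sum_i(\lambda_i(H)-6)_+\le\eta n,$$

where $d_x$ is the degree of $x$. Delete the edges at vertices of degree 7 or more. There are at most $7\eta n$ of them.

In both cases $H_1$ has maximum degree at most 15, and its matrix differs from that of $H$ in rank $O(\eta n)$. The spectra of $G$ and $H_1$ lie in $[-30,30]$. Integrating the counting functions over this interval gives $d(G,H_1)=O(\eta)$.

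If $c_4$ denotes the number of 4-cycles, every graph satisfies

$$\tfrac12(\operatorname{tr}A^4-9\operatorname{tr}A^2)+6n=\sum_x(d_x-2)(d_x-3)+4c_4,$$

$$\operatorname{tr}L^2-6\operatorname{tr}L+6n=\sum_x(d_x-2)(d_x-3).$$

Both right sides vanish for $G$. Hence only $O(\eta n)$ vertices of $H_1$ have degree outside $\{2,3\}$. Since $\operatorname{tr}A^2=\operatorname{tr}L=\sum_xd_x$, the numbers of edges, junctions and chains of $H_1$ agree with those of $G$ up to $O(\eta n)$.

### A.2 Most Chains Have Nearly Equal Length

**LEMMA A.1.** *The graph $H_1$ has $O(\tau/P)$ rings. All but $O(\tau/q)$ of its chains end at junctions and have length in $(P-q^2,P+2q)$.*

PROOF. Let $B=A$ or $B=L-2I$. Put $\alpha=2\cos\frac{\pi}{P+q}$ and $\beta=2.07$.

*A gap in the spectrum of $G$.* Deleting the $\tau$ junctions from $B_G$ leaves, up to sign, adjacency matrices of paths. Their eigenvalues are at most $\alpha$. On the other hand, the balls of radius 3 around the junctions give a block diagonal principal submatrix with $\tau$ blocks. Each block has an eigenvalue at least $\sqrt{(5+\sqrt{13})/2}>\beta$, which is the spectral radius of the tree with three legs of length 3.

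By interlacing, $B_G$ has no eigenvalue in $(\alpha,\beta)$. For $p(x)=(x-\alpha)(\beta-x)$, it follows that

$$\sum_ip(\lambda_i(B_{H_1}))_+=O(\eta n).\tag{A.1}$$

*Long chains and rings.* Let $k=P+2q$. A chain or ring of length $k'\ge k$ contains $\lfloor k'/k\rfloor$ disjoint induced paths, each with $k-1$ vertices of degree 2. On such a path put $u_i=\sqrt{2/k}\,\sin(\pi i/k)$, with alternating signs in the Laplacian case.

Then $Bu=2\cos(\pi/k)\,u+u'$, where $u'$ is supported off the path and $\|u'\|^2=O(P^{-3})$. Since $q$ is large,

$$u^Tp(B)u=p(2\cos(\pi/k))-\|u'\|^2=\Omega(qP^{-3})-O(P^{-3})\ge P^{-3}.$$

By (A.1) and Theorem 1(3), there are $O(\eta nP^3)$ such paths. So the chains and rings of length at least $k$ contain $O(\eta nP^4)=O(\tau)$ edges in total.

*The number of rings.* In the adjacency case, every ring has the eigenvalue 2, and $p(2)=\Omega(P^{-2})$. By (A.1) there are $O(\eta nP^2)$ rings.

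In the Laplacian case, cut a spanning tree of $G$ into subtrees with between $P^2$ and $3P^2$ vertices. This is possible because the degrees are at most 3. A connected graph on $s$ vertices has algebraic connectivity at least $s^{-2}$ [8], and deleting edges only lowers Laplacian eigenvalues. So at most $n/P^2$ eigenvalues of $L_G$ lie below $1/(9P^4)$. Every ring gives $H_1$ a zero eigenvalue, so there are at most $n/P^2+O(\eta nP^4)$ rings.

In both cases there are $O(\tau/P)$ rings, and together they contain $O(\tau)$ edges.

*Short chains.* There are at most $3\tau/2+O(\eta n)$ chains shorter than $k$. By the bounds above, they contain at least $3\tau P/2-O(\tau)$ edges. The sum of $k-\text{length}$ over these chains is therefore $O(q\tau)$. Hence only $O(\tau/q)$ of them have length at most $P-q^2$. Finally, only $O(\eta n)$ chains end at a vertex that is not a junction. ∎

Keep the chains that have the two properties in Lemma A.1, discarding at most two so that their number is divisible by 3. Keep each junction whose three chain ends all belong to kept chains. Join the remaining $O(\tau/q)$ ends in threes at new junctions.

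The resulting graph $H_2$ has degrees 2 and 3, no rings, and $\tau+O(\tau/q)$ junctions. All its chains have length $P(1+O(1/q))$.

### A.3 The Trace Formula

Let $M=A$ or $M=2I-L$, and define $t$ and $r=t-1$ by Table 1.

Table 1: Coefficients at a junction

| $M$ | $t$ | $r$ | $t/r$ |
|---|---|---|---|
| $A$ | $\frac{1-z^2}{1-2z^2}$ | $\frac{z^2}{1-2z^2}$ | $z^{-2}-1$ |
| $2I-L$ | $\frac{1+z}{1+2z}$ | $\frac{-z}{1+2z}$ | $-z^{-1}-1$ |

Consider a graph with degrees 2 and 3, no rings, and $\tau'$ junctions. Let $U(z)$ be the matrix indexed by directed chains with the following entries. If $e$ has length $k_e$ and $f$ starts where $e$ ends, then $U_{ef}=rz^{k_e}$ when $f$ is the reversal of $e$, and $U_{ef}=tz^{k_e}$ otherwise. All other entries are zero. We claim that

$$\det\big((1+z^2)I-zM\big)=(1-z^2)^{-\tau'/2}\,t^{-\tau'}\det(I-U(z)).\tag{A.2}$$

To see this, let $S_+$ and $S_-$ be the head and tail incidence matrices of the directed edges, and let $J$ reverse directed edges. Let $T$ be diagonal, with entry $t$ at junctions and 1 at other vertices. Put $U_0=z(S_+TS_-^T-J)$. We have

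$$S_-^TS_+=A,\qquad S_-^TJS_+=D,\qquad (I+zJ)^{-1}=\frac{I-zJ}{1-z^2}.$$

Factoring out $I+zJ$ gives

$$\det(I-U_0)=(1-z^2)^{|E|-|V|}\det T\,\det\big((1-z^2)T^{-1}+z^2D-zA\big).$$

By Table 1, the last matrix is $(1+z^2)I-zM$. Also $|E|-|V|=\tau'/2$. At a vertex of degree 2, the matrix $U_0$ only passes a directed edge on to the next one, with weight $z$. So $U_0$ and $U$ have the same weighted cycles, and $\det(I-U_0)=\det(I-U)$. This proves (A.2).

For $|z|=1$ we have $1/3\le|r|\le1$ and $|3t-1|=1$. The junction block $t\mathbf 1\mathbf 1^T-I$ has eigenvalues $3t-1,-1,-1$, so $U(z)$ is unitary.

Call a quantity *negligible* if it is at most $m^{O(1)}N/\sqrt q$ in absolute value. Since $K=O(\log m)$, a factor $2^{O(K)}$ does not affect this property.

**LEMMA A.2.** *For $|z_0|=1$ and $1\le j\le K$, the difference $\operatorname{tr}U_{H_2}(z_0)^j-\operatorname{tr}U_G(z_0)^j$ is negligible.*

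PROOF. Let $z=z_0e^{-s/P}$ with $s=1+i\phi$. Let $\phi$ range over an interval of length $2\pi$ inside $[-10,10]$, chosen so that $\arg z$ stays at least $1/P$ away from $0$ and $\pi$. Then $x=z+1/z$ satisfies $|\operatorname{Im}x|=\Omega(P^{-2})$.

Write $F=\log|\det((1+z^2)I-zM)|$. The function $\lambda\mapsto\log|x-\lambda|$ is $O(P^2)$-Lipschitz, so

$$F_{H_1}-F_G=O(\eta nP^2).$$

Next we compare $H_1$ with $H_2$. For a symmetric matrix $M$ of bounded norm, each diagonal entry of $(xI-M)^{-1}$ has modulus between $\Omega(|\operatorname{Im}x|)$ and $1/|\operatorname{Im}x|$. By Cramer's rule, deleting one row and the corresponding column changes $F$ by $O(\log P)$.

After $O(\tau/q)$ such deletions, the matrices of $H_1$ and $H_2$ coincide, except for $O(\tau/q)$ additional blocks that are adjacency matrices of paths. A path on $k-1$ vertices contributes $\log|(1-z^{2k})/(1-z^2)|=O(\log P)$ to $F$. Hence $F_{H_2}-F_{H_1}=O(\tau\log q/q)$.

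Both $\log|1-z^2|$ and $\log|t|$ are $O(\log P)$, so (A.2) gives

$$\log|\det(I-U_{H_2}(z))|-\log|\det(I-U_G(z))|=O(\tau\log q/q).$$

In both graphs all chains have length $P(1+O(1/q))$. Thus $\|U(z)-e^{-s}U(z_0)\|=O(1/q)$, and both matrices have norm at most $1/2$. It follows that

$$\log|\det(I-U(z))|=-\operatorname{Re}\sum_{j\ge1}\frac{e^{-j}e^{-ij\phi}}{j}\operatorname{tr}U(z_0)^j+O(\tau/q).$$

Taking the coefficient of $e^{-ij\phi}$ bounds the difference of the traces by $O(je^j\tau\log q/q)$. This is negligible, since $\tau=O(mN)$. ∎

### A.4 Exact Lengths and Walk Counts

A chain has *color* $e\in E(X)$ if its length is exactly $\ell_e$.

**LEMMA A.3.** *The number of uncolored chains of $H_2$ is negligible.*

PROOF. Let $\Pi=\{2\ell_e:e\in E(X)\}$ and $R=256$. Define

$$\psi(\ell)=\min\{\operatorname{dist}(\ell,\Pi),R\}^2,\qquad \Psi\Big(\sum_\ell c_\ell z^\ell\Big)=\sum_\ell c_\ell\,\psi(\ell).$$

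The function $R^2-\psi$ is supported on $O(m)$ integers. So $|\Psi(f)|\le O(m)\max_{|z|=1}|f(z)|$ for every Laurent polynomial $f$. We apply $\Psi$ to

$$r^{-2}\operatorname{tr}U^2=2\sum_{\text{chains }e}z^{2k_e}+(t/r)^2\sum_{(e,f)}z^{k_e+k_f}.$$

The last sum is over ordered pairs of directed chains that form a closed walk without reversal. Each chain occurs in at most 8 pairs. For $G$ there are no such pairs, because $X$ is simple, and the value of $\Psi$ is 0. By Lemma A.2, the value for $H_2$ is negligible.

In the Laplacian case, $(t/r)^2$ has positive coefficients, so every pair contributes a nonnegative amount.

In the adjacency case, a pair with $\ell=k_e+k_f$ contributes

$$\psi(\ell)-2\psi(\ell-2)+\psi(\ell-4)\ge-8R.$$

Suppose that $2k_e$ and $2k_f$ are both within $R/2$ of $\Pi$. Then $\ell$ is within $R/2$ of $2P+\rho\mathbb Z$, a set that contains $\Pi$. So $\psi$ is a convex quadratic or a constant on $[\ell-4,\ell]$, and the contribution is nonnegative.

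Every negative pair can therefore be charged to one of its chains with $\psi(2k)\ge R^2/4=64R$. Such a chain is charged at most $8\cdot8R=64R$.

In both cases the value of $\Psi$ is at least $\sum_e\psi(2k_e)$. This is at least the number of uncolored chains. ∎

A *turn* of a closed walk along chains is a transition that is not a reversal. Let $W_j(b,\ell)$ count the closed walks, with a marked start, that traverse $j$ colored chains, make $b$ turns, and have total length $\ell$.

**LEMMA A.4.** *For $j\le K$ and all $b,\ell$, the counts $W_j(b,\ell)$ of $H_2$ and $G$ differ negligibly.*

PROOF. Each chain lies on $2^{O(K)}$ closed walks of $j$ steps. By Lemmas A.2 and A.3, the polynomials

$$\sum_{b,\ell}W_j(b,\ell)\,(t/r)^bz^\ell$$

of the two graphs differ negligibly on the unit circle, and hence in every coefficient.

The lengths $\ell$ lie in $jP+\rho\mathbb Z$, and $\rho>2K$. So different values of $\ell$ contribute to disjoint ranges of exponents. For fixed $\ell$, the ratio $t/r$ is an affine function of $z^{-2}$ or of $z^{-1}$. Undoing this substitution recovers the counts with a loss of $2^{O(K)}$. ∎

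### A.5 Decoding the Records

Closed walks along the chains of $G$ project to closed walks of $X$ with the same colors and the same turns. By (S1), when $j\le6$, the total length of a colored walk determines its multiset of colors.

*Types of junctions.* Two chain ends with colors $e,f$ at a junction of $H_2$ give a closed walk with two turns and color multiset $\{e,e,f,f\}$. The graph $X$ has such a walk only if $e$ and $f$ are distinct and adjacent. By Lemma A.4, all but negligibly many junctions therefore see three distinct, pairwise adjacent colors. Since $X$ has no triangle, these are the three edges at one vertex of $X$. We call that vertex the *type* of the junction.

Suppose that a chain of color $e$ joins two junctions of the same type, and let $f$ be another color at that type. Walking along $f,e,f$ and back gives a closed walk with four turns that uses $f$ four times and $e$ twice. In $X$, every closed walk with this multiset has exactly two turns. So there are negligibly many such chains.

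*A cover of $X$.* The count $W_2(0,2\ell_e)$ shows that there are $2N$ chains of each color, up to a negligible amount. Hence the same holds for the junctions of each type. For each edge $e=xy$ of $X$, the chains of color $e$ match almost all junctions of type $x$ with junctions of type $y$.

Pad the types to a common size, and extend these matchings to bijections. This gives a covering graph of $X$ that differs from the chain structure of $H_2$ in negligibly many places.

Identify the fibers along all edges of $X$ that are not middle edges, and along middle edge 0 of the first two stages. These edges form a spanning tree, so all fibers become one set $Y$. Middle edge $j$ of the three stages then gives three permutations $\pi_j,\pi'_j,\pi''_j$ of $Y$, with $\pi_0=\pi'_0=\mathrm{id}$.

By (S2), a closed walk of $K$ steps in a cover of $X$ has the total length of $C_{jkl}$ only if it projects to a traversal of that cycle. The number of these walks is $2K$ times the number of fixed points of $\pi''_l\pi'_k\pi_j$. For $0\le j,k,l\le m+1$, Lemma A.4 now gives, up to a negligible amount,

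$$\operatorname{fix}(\pi''_l\pi'_k\pi_j)=2\,\#\{i:s^{(i)}_js^{(i)}_ks^{(i)}_l=1\}.\tag{A.3}$$

*Reading the strings.* Write $\approx$ for agreement outside a negligible subset of $Y$. The triple $(0,0,0)$ in (A.3) gives $\pi''_0\approx\mathrm{id}$. The triples $(j,j,0)$, $(j,0,j)$ and $(0,j,j)$ then give

$$\pi_j\approx\pi'_j\approx\pi''_j\approx\pi_j^{-1}.$$

Let $\iota=\pi_{m+1}$. The triple $(m+1,0,0)$ shows that $\iota$ has negligibly many fixed points. The triples $(j,0,0)$ and $(j,m+1,0)$ show that the sets $\{y:\pi_jy=y\}$ and $\{y:\pi_jy=\iota y\}$ have total size $|Y|$, up to a negligible amount. They are almost disjoint, so they almost cover $Y$.

It follows that all but negligibly many $y\in Y$ have the following property. The set $\{y,\iota y\}$ has two elements, and for every $j\le m+1$ the permutations $\pi_j,\pi'_j,\pi''_j$ either all fix both elements or all exchange them.

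The decoder outputs one string $s(y)$ for each $y\in Y$, where

$$s_j(y)=\begin{cases}1,&\pi_jy=y,\\-1,&\text{otherwise.}\end{cases}$$

If $y$ has the property above, then $\pi''_l\pi'_k\pi_j$ fixes $y$ exactly when $s_j(y)s_k(y)s_l(y)=1$. By (A.3), the mean of $s_js_ks_l$ over the decoded list differs from its mean over the records by at most $m^{O(1)}/\sqrt q$. This is at most $m^{-5}$ once $C_0$ is large enough. Monomials of lower degree are obtained by using the index 0.

The constructions of $H_1$, $H_2$, the cover and the strings use only $H$ and $m$, and take polynomial time. This proves Result 1. ∎
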